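\documentclass[11pt]{article}
\usepackage[in]{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{obs}[theorem]{Observation}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\head}[1]{\vspace{0.04in}\noindent{\bf #1}}
\newcommand{\al}{\ensuremath{\mathord{!}}}
\newcommand{\rs}{\ensuremath{\mathord{\star}}}
\newcommand{\qu}[1]{\ensuremath{\mathord{?}_{#1}}}

\begin{document}
\title{Almost-Sure Convergence of Historyless Self-Independent\\ Heuristics with Multiple Stable States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jaggard, Schapira and Wright showed that if nodes react only to the current actions of \emph{other} nodes, then the existence of two stable states implies that some fair asynchronous execution never converges. We ask when private coins can make such executions have probability zero, against a scheduler that sees every coin already tossed and can make a node toss again. For finite action spaces we give three exact answers. (1) If every node sees all the others and has at least two actions, then almost-sure convergence with multiple stable states is achievable if and only if there are at least three nodes and some node has at least three actions. (2) On a connected undirected network, with freely chosen finite action spaces, it is achievable if and only if the network is not bipartite. (3) If every node sees all the others and auxiliary actions may be added, then a nonempty set of action profiles can be made the exact set of stable states if and only if no two of its members differ at exactly one node and the reactions dictated by the set do not themselves produce a fair oscillation. On the negative side of each characterization, any system with the stable states in question can be kept from converging with probability one.
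\end{abstract}

\section{Introduction}

A router choosing a route, a gate in a circuit and a player making a best reply have something in common. Each computes its next action from what the others are doing now, and ignores what it is doing itself. Jaggard, Schapira and Wright~\cite{JSW11} call such heuristics \emph{historyless} and \emph{self-independent}. They proved that a system of such nodes with two stable states can always be made to oscillate by a fair schedule of activations. The theorem is a counterpart, for systems without failures, of the impossibility of consensus due to Fischer, Lynch and Paterson~\cite{FLP85}.

The impossibility of consensus has a well-known remedy: Ben-Or~\cite{B83} showed that with coin tosses the nonterminating executions can be given probability zero. Is there such a remedy for adaptive heuristics? Self-independence suggests that there is not. A node that ignores its own action cannot use the usual device of keeping that action with some probability. Worse, it cannot remember that it has already tossed a coin. The scheduler can therefore activate it again and again, while nobody else is looking, until the coin shows what the scheduler wants.

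Indeed, it is remarked in~\cite{JSW11} that the theorem extends to randomized reaction functions. This is correct if convergence is required for every outcome of the coins. We show that it fails if convergence is required with probability one, and we determine where it fails. All systems below are historyless and self-independent, and have finite action spaces. The scheduler is adaptive, and nothing is assumed about it except fairness. Our contributions are as follows.

\head{Convergence result (Section~\ref{sec:actions}).} We exhibit a three-node system with twelve states, two of them stable, that converges almost surely, in a constant expected number of rounds. One node has three actions, and this is necessary. If all nodes are binary and there are two stable states, then the scheduler can prevent convergence with probability one, however many nodes there are and however they randomize.

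\head{Networks (Section~\ref{sec:networks}).} A connected undirected network supports an almost surely convergent system with multiple stable states if and only if it is not bipartite. The main work is a construction for odd cycles of arbitrary length, where no node can observe both parties to a disagreement between neighbors. It uses large action spaces that depend on the network.

\head{Sets of stable states (Section~\ref{sec:sets}).} A deterministic convergent system has only one stable state. We find the randomized replacement for this statement, on the complete network and with auxiliary actions allowed. Requiring the members of a set $E$ to be stable fixes some of the nodes' reactions. The set $E$ is achievable exactly when these reactions are consistent and do not already produce a fair oscillation. For instance, every code of minimum distance at least three is achievable.

\section{Related Work}\label{sec:related}

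\head{Self-independent dynamics.} The journal version of~\cite{JSW11}, by Jaggard, Lutz, Schapira and Wright~\cite{JLSW17}, treats deterministic reaction functions. Engelberg \emph{et al.}~\cite{EFSW13} study the complexity of asynchronous convergence. Dolev \emph{et al.}~\cite{DELSZ16} strengthen the deterministic impossibility to schedules that activate each of the $n$ nodes once in every $n-1$ steps. We know of no earlier result on almost-sure convergence of these systems against an adaptive scheduler. Two of our constructions start from the system, used in~\cite{JSW11,DELSZ16}, in which every node plays the OR of the others. Our impossibility proof for binary actions adapts the valency arguments of~\cite{FLP85,JSW11,JLSW17}.

\head{Randomized consensus and self stabilization.} Randomized consensus protocols~\cite{B83,AH90} tolerate adaptive schedulers, but their processes remember their own coins and their own progress. The coin-tossing transformation of Devismes, Tixeuil and Yamashita~\cite{DTY08} lets a process decline to move, which again requires it to retain its own state. We use the standard method of analyzing almost-sure termination through the transitions that occur infinitely often; see Hart, Sharir and Pnueli~\cite{HSP83}.

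\head{Randomized game dynamics.} Hart and Mas-Colell~\cite{HM06} and Jaggard \emph{et al.}~\cite{JLSW14} determine when randomized uncoupled dynamics reach a pure Nash equilibrium. Their players are synchronous and see their own actions. Penna and Viennot~\cite{PV16} study random activations, and Ferraioli and Penna~\cite{FP12} study noisy best responses. We do not require uncoupledness. The difficulty here comes from self-independence and from the scheduler.

\head{Opinion dynamics.} An undecided third state is familiar from population protocols~\cite{AAE08}, where the scheduler is random. Bipartiteness is the known obstruction to agreement in the synchronous voter model~\cite{HP01}. Our construction for cycles uses asynchronous averaging~\cite{TBA86}, analyzed in the usual way by backward random walks. Since our nodes put no weight on their own values, we prove the estimate that we need.

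\section{The Model}\label{sec:model}

\head{Systems.} There are $n$ nodes. Node $i$ has a finite action space $A_i$, and a \emph{state} is an element of $A=A_1\times\dots\times A_n$. The \emph{view} of node $i$ in state $z$ is the tuple $z_{-i}$ of the other nodes' actions. Its \emph{reaction function} $f_i$ maps each view to a probability distribution on $A_i$. The system is \emph{on the network} $G$, an undirected graph without loops, if each $f_i$ depends only on the neighbors of $i$. When no network is mentioned, $G$ is complete. A state $z$ is \emph{stable} if every $f_i(z_{-i})$ gives probability one to $z_i$.

\head{Schedulers.} At step $t=1,2,\dots$ a \emph{scheduler} chooses a nonempty set $S_t$ of nodes. Its choice may depend on the entire past and on coins of its own. Each $i\in S_t$ then independently draws a new action from $f_i(z(t-1)_{-i})$, and the other nodes keep their actions. This gives the state $z(t)$. The \emph{outcomes} of activating $S$ at $z$ are the states that result with positive probability. A trajectory is \emph{fair} if every node is activated infinitely often. A \emph{round} is an interval of steps in which every node is activated. An interval \emph{contains $k$ rounds} if it contains $k$ disjoint ones.

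\head{Convergence.} A system is \emph{almost surely convergent} if, for every initial state and every scheduler, the probability that the trajectory is fair and never reaches a stable state is zero. At the other extreme, a system is \emph{defeated} if, for some initial state and scheduler, the trajectory is with probability one fair and not eventually constant.

Call a trajectory \emph{typical} if, whenever a set $S$ is activated at a state $z$ infinitely often, each outcome of that activation follows it infinitely often. The conditional Borel--Cantelli lemma gives the following.

\begin{obs}\label{obs:typical}
Under every scheduler, the trajectory is typical with probability one. A fair typical trajectory that is eventually constant ends in a stable state.
\end{obs}

\section{Convergence Result}\label{sec:actions}

\begin{theorem}\label{thm:actions}
Fix finite action spaces $A_1,\dots,A_n$, each of size at least two. An almost surely convergent system with multiple stable states exists on these spaces if and only if $n\ge3$ and $|A_i|\ge 3$ for some $i$. In all other cases, every system with multiple stable states is defeated.
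\end{theorem}

The positive part rests on the following example.

\begin{example}\label{ex:main} {\bf(twelve states and one coin)}
Let $A_1=\{0,1,\bot\}$ and $A_2=A_3=\{0,1\}$. The reactions are
\[
f_1=\begin{cases}\bot&\text{if }(z_2,z_3)=(1,0),\\ z_3&\text{otherwise,}\end{cases}
\qquad
f_2=\begin{cases}0&\text{if }z_1=\bot,\\ z_1\vee z_3&\text{otherwise,}\end{cases}
\]
\[
f_3=\begin{cases}z_1&\text{if }z_1\ne\bot,\\ 1&\text{if }(z_1,z_2)=(\bot,1),\\ \text{a fair coin}&\text{if }(z_1,z_2)=(\bot,0).\end{cases}
\]
The stable states are $000$ and $111$.
\end{example}

\begin{lemma}\label{lem:main}
In Example~\ref{ex:main}, for every initial state and scheduler, the probability of completing $7k+1$ rounds without reaching a stable state is at most $2^{-k}$.
\end{lemma}
\begin{proof}
The table sorts the unstable states into eight groups and lists the three reactions at each state. The letter $c$ stands for the coin.
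\[
\begin{array}{l|cc|c|c|c|c|c|cc|c}
\text{state}&100&001&011&110&010&\bot10&\bot11&\bot00&\bot01&101\\ \hline
\text{reactions}&011&110&110&\bot11&\bot00&\bot01&101&00c&10c&111
\end{array}
\]
An outcome takes each coordinate either from the state or from the reactions. Call an activation of node $1$ at $\bot00$ or $\bot01$ an \emph{attempt}. By inspection, every step other than an attempt stays in its group, moves to a group further right, or reaches a stable state. No group survives a round: the first is left when node $2$ is activated, the seventh when node $1$ is, and the others are single unstable states with deterministic reactions. So within any seven rounds there is an attempt, or the trajectory reaches $\{000,101,111\}$.

In an attempt at $\bot0b$, node $1$ takes the action $b$. With probability at least $1/2$, node $3$ also shows $b$ after the step, and the state is $000$ or $101$. From $101$ the system reaches $111$ within a round.
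\end{proof}

\head{Why tossing again does not help the scheduler.} Every fair oscillation is funneled into the states $\bot0b$. There the scheduler can set the coin as it likes, but it must eventually let node $1$ read it. To avoid a decision, it has to activate node $3$ in the same step and hope for a different value. That toss cannot be repeated, because the move of node $1$ changes the view of node $3$.

The third action lets node $1$ be waiting for either value of the coin. Without it, the scheduler wins.

\begin{theorem}\label{thm:binary}
If every node has two actions, then every system with multiple stable states is defeated.
\end{theorem}

We prove Theorem~\ref{thm:binary} in Appendix~\ref{ap:binary}. Thus, for example, no historyless self-independent rule for choosing between two technologies, however noisy, can keep both unanimous states stable and converge almost surely. The remaining obstruction is a familiar one.

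\begin{lemma}\label{lem:bip}
On a bipartite network, every system with multiple stable states is defeated.
\end{lemma}
\begin{proof}
Let $X,Y$ be the two sides, and let $x\ne y$ be stable. Start at $(x_X,y_Y)$ and activate all nodes at every step. Each node always sees what it would see in $x$ or in $y$, so it reacts deterministically. The state alternates between $(x_X,y_Y)$ and $(y_X,x_Y)$, which are distinct.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:actions}]
The negative cases follow from Theorem~\ref{thm:binary} and, for $n\le2$, from Lemma~\ref{lem:bip}. Otherwise, run Example~\ref{ex:main} on three of the nodes. Additional actions are never played and are read as $0$. Additional nodes play a constant action.
\end{proof}

\section{Networks}\label{sec:networks}

In Example~\ref{ex:main}, node $2$ compares the actions of nodes $1$ and $3$. One might therefore expect a triangle to be necessary. Without one, two neighbors can swap conflicting opinions forever, while every other node is activated only at moments when it sees the same one of the two opinions. Nevertheless, any odd cycle suffices.

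\begin{theorem}\label{thm:networks}
Let $G$ be a connected undirected network. If $G$ is bipartite, then every system on $G$ with multiple stable states is defeated. Otherwise, for every $k\ge1$, there is an almost surely convergent system on $G$, with finite action spaces, that has exactly $2^k$ stable states. In that system, the action of any one node identifies the stable state.
\end{theorem}

The first part is Lemma~\ref{lem:bip}. We prove the second in Appendix~\ref{ap:networks}, and outline the idea here.

Two adjacent nodes on an odd cycle hold an opinion by copying it back and forth. The whole cycle maintains, by averaging, a discounted record of the opinions that one of the two has held. Because the cycle is odd, all nodes have nearly the same record under every fair schedule. The record also changes slowly. So if the pair is swapping two opposite opinions, it is impossible for each opinion to find that it dominates the record.

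An opinion that finds enough opposition in the record may be redrawn at random. The danger is that the scheduler exploits this freedom to make the pair change its mind forever. To prevent this, each opinion carries a one-bit tag. A new opinion is given a tag that blocks further redraws until the old evidence has faded.

\section{Sets of Stable States}\label{sec:sets}

We return to the complete network and ask which sets can be the set of stable states. Let $E\subseteq A$ be nonempty. If the members of $E$ are to be stable, then a node $i$ with view $e_{-i}$, for $e\in E$, must play $e_i$. We say that such a node is \emph{forced}. The requirement is consistent exactly when no two members of $E$ differ at just one node.

\begin{definition} {\bf(forced oscillations)}
A \emph{forced oscillation} of $E$ is a fair trajectory in $A\setminus E$ in which every activated node is forced and plays its forced action.
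\end{definition}

Every activated node in a forced oscillation changes its action, since otherwise the state would be in $E$. So a forced oscillation defeats every system in which the members of $E$ are stable. There is no other obstruction.

\begin{theorem}\label{thm:sets}
Let $E\subseteq A$ be nonempty. The following are equivalent.
\begin{enumerate}
\item There is an almost surely convergent system, on finite action spaces $A_i'\supseteq A_i$, whose set of stable states is exactly $E$.
\item No two members of $E$ differ at exactly one node, and $E$ has no forced oscillation.
\end{enumerate}
\end{theorem}

We have just seen that the first statement implies the second. The converse is proved in Appendix~\ref{ap:sets}.

\begin{example} {\bf(codes of distance three)}
Suppose that any two members of $E$ differ at three or more nodes. A state outside $E$ has at most one forced node, and activating that node leads into $E$. Hence $E$ is achievable. In particular, $n$ nodes can have exponentially many prescribed stable states.
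\end{example}

\begin{example} {\bf(at distance two, both answers occur)}
The set $\{000,011\}$ is achievable. Outside this set, node $1$ is forced only when no other node is, and activating it then leads into the set. The set of binary words of even weight, for $n\ge2$, is not achievable, however many actions are added. Starting from a word of odd weight, one can activate pairs of forced nodes forever.
\end{example}

\section{Future Research}

\head{Speed.} Example~\ref{ex:main} converges in a constant expected number of rounds. For general networks we prove no bound on the convergence time, and we have made no effort to keep the action spaces small.

\begin{problem}
Does every connected non-bipartite network support a system with two stable states, a bounded number of actions per node, and expected convergence time polynomial in $n$, measured in rounds?
\end{problem}

\head{Other networks and heuristics.} Theorem~\ref{thm:networks} uses a pair of nodes that read each other, and does not cover directed networks. Theorem~\ref{thm:sets} assumes a complete network. Our impossibility results concern historyless nodes, and we have not examined longer recall.

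\begin{problem}
Characterize the achievable sets of stable states on an arbitrary directed network.
\end{problem}

\appendix

\section{Binary Actions}\label{ap:binary}

\begin{proof}[Proof of Theorem~\ref{thm:binary}]
Write $z^S$ for the state obtained from $z$ by flipping the nodes in $S$, and $z^j$ for $z^{\{j\}}$. Let $U(z)$ be the set of nodes that flip with probability one when activated at $z$. We consider two kinds of \emph{moves}:
\begin{itemize}
\item $z\to z^S$, for a nonempty $S\subseteq U(z)$;
\item $z\to z^j$, for a node $j$ whose reaction at $z$ is random.
\end{itemize}
The scheduler can carry out any move with probability one, without visiting other states. For the second kind, it activates $j$ alone until $j$ flips. By self-independence, a move of the second kind can be reversed by another such move. Also by self-independence, any two states that are adjacent in the cube are joined by a move in at least one direction.

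The \emph{valency} of a state is the set of stable states reachable from it by moves. If some state has empty valency, start there and activate the nodes one at a time in cyclic order. No stable state is ever reached, so the system is defeated by Observation~\ref{obs:typical}.

Assume now that all valencies are nonempty. Call a state \emph{univalent} if its valency is a singleton, and \emph{multivalent} otherwise. Adjacent univalent states have the same valency. The cube is connected and contains two stable states, so some state is multivalent.

\begin{claim}\label{cl:binary}
Let $z$ be multivalent and let $i$ be a node. There is a sequence of moves from $z$, through multivalent states only, that either flips $i$ or ends at a state $w$ with $i\notin U(w)$.
\end{claim}
\begin{proof}
Suppose not. Let $W$ be the set of multivalent states reachable from $z$ by moves. For every $w\in W$ we have $i\in U(w)$, and all the states $w^S$ with $i\in S\subseteq U(w)$ are univalent. These states form a subcube, so they have a common valency $c(w)$.

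Consider a move $w\to w'$ within $W$. It does not flip $i$. If it is of the first kind, with $w'=w^S$, then $(w')^i=w^{S\cup\{i\}}$. If it is of the second kind, then $(w')^i$ is adjacent to $w^i$. In both cases $c(w')=c(w)$. So $c$ is constant on $W$.

Now consider a move from $w\in W$ to a univalent state $w'$. It is not reversible, so $w'=w^S$ for some $S\subseteq U(w)$. Then $w'$ is equal or adjacent to $w^{S\cup\{i\}}$, and has valency $c$. Every path from $z$ to a stable state leaves $W$ by such a move. Hence $z$ is univalent, a contradiction.
\end{proof}

If $w$ is multivalent and $i\notin U(w)$, then activating $i$ alone either changes nothing or makes a reversible move. So the state remains multivalent. Applying Claim~\ref{cl:binary} to the nodes in cyclic order, the scheduler almost surely produces a fair trajectory of multivalent states. None of these is stable, so the system is defeated by Observation~\ref{obs:typical}.
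\end{proof}

\section{Non-Bipartite Networks}\label{ap:networks}

We first construct a system with two stable states on a cycle of odd length $m\ge3$, with nodes numbered modulo $m$. Until Section~\ref{ap:finish}, rounds refer only to these $m$ nodes, and steps that activate none of them are allowed.

\subsection{The Construction}

An \emph{opinion} is a pair $q=(\text{value},\text{tag})\in\{0,1\}^2$. Its \emph{twin} $\hat q$ has the same value and the other tag. We write $\mathbf 1_q\in\mathbb R^4$ for the point mass at $q$.

Fix adjacent nodes $a$ and $b$. The action of $a$ includes an opinion $\alpha$, and that of $b$ includes an opinion $\beta$. The action of every node $v$ includes a \emph{record} $(p_v^1,\dots,p_v^M)$ of vectors in $\mathbb R^4$. Put $p_v^0=0$. When activated, nodes update as follows, for $h=1,\dots,M$:
\begin{align*}
p_v^h&\leftarrow\tfrac12\bigl(p_{v-1}^{h-1}+p_{v+1}^{h-1}\bigr)\qquad(v\ne a),\\
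p_a^h&\leftarrow\tfrac{1-\varepsilon}2\bigl(p_{a-1}^{h-1}+p_{a+1}^{h-1}\bigr)+\varepsilon\mathbf 1_\beta,\qquad\quad\alpha\leftarrow\beta .
\end{align*}
We say that $a$ \emph{adopts} the opinion $\beta$ at each of its activations. The constants $\varepsilon$ and $M$ are chosen in Lemma~\ref{lem:record}. Layer $h$ of a record ranges over the vectors that these rules can produce from layer $h-1$. So the action spaces are finite, and all the vectors are nonnegative with total mass at most one.

It remains to say how $b$ chooses $\beta$. Write $p=p_a^M$. Let $r$ be the total mass in $p$ of the two opinions whose value differs from that of $\alpha$. We say that $\alpha$ is \emph{challenged} if
\[
r\ge0.4\qquad\text{and}\qquad p(\hat\alpha)\le0.01 .
\]
Let $\Theta(p)=\{q: p(\hat q)\ge0.2\}$. Node $b$ draws $\beta$ uniformly from
\[
J(\alpha,p)=\begin{cases}
\{(\text{value of }\alpha,\,0)\}&\text{if } r\le0.1,\\
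\{\alpha\}\cup\Theta(p)&\text{if $\alpha$ is challenged},\\
\{\alpha\}&\text{otherwise.}
\end{cases}
\]
Every reaction depends only on the current actions of the node's two neighbors.

\subsection{The Record}

The statements in this subsection hold for every trajectory, and involve no assumption on how it was generated.

\begin{obs}\label{obs:flush}
During a period in which $a$ adopts only one opinion $q$, the vector $p$ changes fewer than $2^M$ times. After $M$ rounds of that period, all records have values that depend only on $q$.
\end{obs}
\begin{proof}
Layer $h$ of a node changes only at its first activation in the period, or after a change in layer $h-1$ of a neighbor. By induction it changes at most $2^h-1$ times, and it is determined by $q$ after $h$ rounds.
\end{proof}

Fix the sets $S_1,S_2,\dots$. A \emph{walker} from $(v,t)$ starts at node $v$ at time $t$ and travels backward in time. In passing from time $\tau$ to time $\tau-1$, it moves to a uniformly random neighbor if its node is in $S_\tau$. Otherwise it stays where it is. It moves at least once in every round. The next lemma is the only place where we use that $m$ is odd.

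\begin{lemma}\label{lem:meet}
Suppose that $(s,t]$ contains $m+1$ rounds. For any nodes $u,v$, the positions at time $s$ of the walkers from $(u,t)$ and $(v,t)$ can be coupled so that they agree with probability at least $2^{-m}$.
\end{lemma}
\begin{proof}
It suffices to find routes of at most $m$ moves each that bring the walkers to the same node at the same time. Each such route has probability at least $2^{-m}$. The search below does not run out of time, since a walker makes more than $m$ moves before reaching time $s$.

First let the walkers approach each other along a shortest path. After at most $(m-1)/2$ moves they have met or are adjacent, say at $w$ and $w+1$. We claim that, for each $h\le(m-1)/2$, either they can meet within $h$ further moves each, or there is a time $t_h$ at which, after exactly $h$ further moves each,
\begin{itemize}
\item the first can be at any of $w-h,\ w-h+2,\ \dots,\ w+h$, and
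\item the second can be at any of $w-h+1,\ w-h+3,\ \dots,\ w+h+1$.
\end{itemize}
This is clear for $h=0$. Given $t_h$, let $\tau\le t_h$ be the latest step that activates a node of the arc from $w-h$ to $w+h+1$. If it activates the whole arc, take $t_{h+1}=\tau-1$. Otherwise the arc has consecutive nodes $x\in S_\tau$ and $y\notin S_\tau$. One walker can be at $x$ and the other at $y$, and the former can move to $y$. This proves the claim.

For $h=(m-1)/2$, the nodes $w-h$ and $w+h+1$ coincide. So the walkers can meet in either case.
\end{proof}

\begin{lemma}\label{lem:record}
For every $\delta\in(0,1)$ there are $\varepsilon$, $M$ and $T$ with the following property. If $(0,s]$ contains $T$ rounds and $t\ge s$, then
\begin{equation}\label{eq:record}
p(t)=\lambda\,p(s)+(1-\lambda)\mu+\xi,\qquad\|\xi\|_1\le\delta,
\end{equation}
where $\lambda\in[0,1]$ and, unless $\lambda=1$, $\mu$ is a probability vector on the opinions that $a$ adopts during $(s,t]$. Moreover, $\lambda\ge1-\delta$ if $t=s+1$, and $\lambda\le\delta$ if $(s,t]$ contains $T$ rounds.
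\end{lemma}
\begin{proof}
Put $\eta=\delta/3$. Modify the walker as follows. Whenever it is about to move from $a$ at a step $\tau$, it instead stops with probability $\varepsilon$, and reports the opinion that $a$ adopted at step $\tau$. If it survives to time $0$, it reports $(0,0)$. Let $\bar p_v(t)$ be the law of the report of the walker from $(v,t)$, and let
\[
D(t)=\max_{u,v}\|\bar p_u(t)-\bar p_v(t)\|_1 .
\]

\emph{Choice of $\varepsilon$.} Cut time backward from $t$ into rounds, each as short as possible. In each of these rounds, some node is activated only at the earliest step. Once a walker reaches that node, it makes at most one more move in the round. The successive nodes visited by an unstopped walker form a simple random walk on the cycle, whose expected hitting times are at most $m^2/4$. So the expected number of moves in the round is at most $m^2$.

Let $(t',t]$ consist of $m+1$ such rounds, and put $K=(m+1)m^2$. A walker stops in this block with probability at most $\varepsilon K$. By the Markov property and Lemma~\ref{lem:meet},
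\[
D(t)\le(1-2^{-m})D(t')+4\varepsilon K .
\]
If $(0,t]$ contains $j(m+1)$ rounds, we can iterate this $j$ times and obtain
\[
D(t)\le2(1-2^{-m})^j+2^{m+2}\varepsilon K .
\]
Choose $0<\varepsilon\le\eta$ and $j$ so that the right side is at most $\eta$.

\emph{Choice of $M$.} The probability that a walker makes $M$ moves without stopping is at most $(1-\varepsilon2^{-m})^{\lfloor M/m\rfloor}$. Choose $M$ so that this is at most $\eta$. If $(0,t]$ contains $h$ rounds, $h\le M$, then by induction $p_v^h(t)(q)$ is the probability that the walker from $(v,t)$ stops before making $h$ moves and reports $q$. Hence $\|p(t)-\bar p_a(t)\|_1\le\eta$ once $(0,t]$ contains $M$ rounds.

\emph{Conclusion.} Take $T=\max\{M,j(m+1)\}$. Let $\lambda$ be the probability that the walker from $(a,t)$ survives to time $s$, and let $\mu$ be the law of its report given that it does not. Then $\bar p_a(t)$ equals $(1-\lambda)\mu$ plus $\lambda$ times a convex combination of the vectors $\bar p_v(s)$. That combination is within $\eta$ of $\bar p_a(s)$. Replacing $\bar p_a$ by $p$ at times $s$ and $t$ gives~\eqref{eq:record}. Finally, $\lambda\ge1-\varepsilon$ if $t=s+1$, and $\lambda\le\eta$ if $(s,t]$ contains $M$ rounds.
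\end{proof}

From now on $\delta=0.001$. A time $s$ is \emph{late} if $(0,s]$ contains $T$ rounds.

\subsection{The Opinions}

\begin{claim}\label{cl:value}
If a trajectory is fair and $a$ eventually adopts only opinions of one value, then the trajectory reaches a stable state. There are exactly two stable states, one for each value.
\end{claim}
\begin{proof}
Let the value be $x$. By Lemma~\ref{lem:record}, eventually $r\le2\delta$ at all times. Then $b$ plays $(x,0)$, node $a$ adopts it, and the records settle by Observation~\ref{obs:flush}. The resulting state depends only on $x$. It has $r=0$ and is stable, and such a state exists for each $x$. Applying the first statement to a constant fair trajectory shows that there are no other stable states.
\end{proof}

Call a state \emph{decided} if $\alpha$ and $\beta$ have the same value and $r\le0.1$. After a late decided state, induction using~\eqref{eq:record} shows that $r\le0.1+\delta$, that $\alpha$ is never challenged, and that both values stay the same. So Claim~\ref{cl:value} applies.

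Call a state \emph{coherent} if $\beta\in\{\alpha\}\cup J(\alpha,p)$. Activating exactly one of $a$ and $b$ always produces a coherent state.

\begin{claim}\label{cl:coherent}
Given any history that ends in a coherent state at a late time, the conditional probability that the trajectory is unfair or reaches a stable state is at least $4^{-2^M}$.
\end{claim}
\begin{proof}
A coherent state with $r\le0.1$ is decided. So in a coherent undecided state we have $\alpha\in J(\alpha,p)$, and hence $\beta\in J(\alpha,p)$.

Call a step from such a state \emph{critical} if it activates both $a$ and $b$ and changes the pair $(\alpha,p)$. Whether a step is critical does not depend on the coin of $b$. A noncritical step preserves coherence. A critical step is \emph{lucky} if $b$ draws its previous opinion again. This has probability at least $1/4$, and it leaves $\alpha=\beta$.

Follow the trajectory until it is decided, and suppose that all critical steps are lucky, so that it remains coherent. Suppose that $\alpha$ first changes at step $t$, to $q$. Then $q\in\Theta(p(t-1))$. For as long as $a$ adopts only $q$, equation~\eqref{eq:record} with $s=t-1$ gives
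\[
p(\hat q)\ge0.2\lambda-\delta\qquad\text{and}\qquad r\le\lambda+\delta .
\]
If $p(\hat q)\le0.01$, then $\lambda\le0.055$ and $r\le0.056$. So $q$ is not challenged. It follows inductively that, after step $t$ and until the state is decided, $J(\alpha,p)=\{q\}$ and $\alpha=\beta=q$. In particular, the critical steps after step $t$ are lucky with certainty.

Before $\alpha$ changes, every critical step changes $p$. By Observation~\ref{obs:flush} there are fewer than $2^M$ such steps. So at most $2^M$ steps need luck, and with probability at least $4^{-2^M}$ all critical steps are lucky. In that case the state becomes decided or $\alpha$ changes at most once. If the trajectory is fair, Claim~\ref{cl:value} applies.
\end{proof}

\begin{lemma}\label{lem:cycle}
The system on the odd cycle is almost surely convergent.
\end{lemma}
\begin{proof}
Let $F$ be the event that the trajectory is fair and never reaches a stable state. By L\'evy's zero--one law, almost surely on $F$ the conditional probability of $F$ given the history tends to one. By Claim~\ref{cl:coherent}, almost every trajectory in $F$ therefore has only finitely many coherent states.

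Suppose that $F$ contains a typical trajectory with this property. Consider only late times after its last coherent state. Nodes $a$ and $b$ are then always activated together. Each such \emph{joint step} replaces $(\alpha,\beta)$ by $(\beta,\beta')$, where $\beta'\in J(\alpha,p)$.

\emph{Challenges between opposite values occur finitely often.} Suppose that infinitely many joint steps start with $\alpha$ challenged and $\beta$ of the opposite value. One state and activated set then recur among these steps. Let $x$ be the value of $\beta$ in that state. The opinions of value $x$ have mass at least $0.4$, so one of them has mass at least $0.2$, and its twin is in $\Theta(p)$. By typicality, $b$ draws this twin at some such step $t$.

After step $t$ both opinions have value $x$. This persists up to the first time $t'\ge t$, if there is one, at which $\alpha$ is challenged. By~\eqref{eq:record} with $s=t-1$, the mass of value $x$ at time $t'$ is at least $0.4-\delta$. Since $p(\hat\alpha)\le0.01$, we get $p(\alpha)\ge0.389$, and so $\hat\alpha\in\Theta(p)$. But $\beta\in\{\alpha,\hat\alpha\}$, so the state is coherent, which is impossible. Thus there is no such $t'$, and Claim~\ref{cl:value} contradicts membership in $F$.

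\emph{The remaining behavior is impossible.} After the last such challenge, if the values of $\alpha$ and $\beta$ ever differ, then they differ forever and $\alpha$ is never challenged. If they never differ, then their common value never changes, and Claim~\ref{cl:value} again gives a contradiction. So eventually each joint step swaps two opinions of opposite values, possibly resetting a tag to $0$. Each of the two tags changes at most once. From some time on, therefore, two fixed opinions $q$ and $q'$ are swapped.

After $T$ more rounds, \eqref{eq:record} gives $p(q)+p(q')\ge1-2\delta$. Hence $p(\hat\alpha)\le2\delta$. As $\alpha$ is not challenged, $r<0.4$. It follows that $p(q)>0.598$ when $\alpha=q$, and $p(q)<0.4$ when $\alpha=q'$. But by Lemma~\ref{lem:record}, one step changes $p$ by at most $3\delta$. This is a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:networks}}\label{ap:finish}

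Let $G$ be connected and not bipartite, and run the system above on an odd cycle of $G$. Assign to each node of the cycle the value that has more mass in its top layer $p_v^M$, breaking ties toward $0$. In either stable state, all these nodes have the value of $\alpha$. Attach the remaining nodes by a forest rooted at the cycle, and let each of them copy the value of its parent. By Lemma~\ref{lem:cycle}, this system is almost surely convergent. It has exactly two stable states, and every node can tell them apart.

Finally, run $k$ copies side by side with independent coins. From the point of view of one copy, the coins of the others are part of the scheduler's randomness. So all the copies converge almost surely, and there are exactly $2^k$ stable states. \qed

\section{Prescribed Stable States}\label{ap:sets}

We prove that the second statement of Theorem~\ref{thm:sets} implies the first. If $|E|=1$, constant reactions suffice. If $n\le2$ this is the only case, since for $n=2$ any two members of $E$ give the forced oscillation of Lemma~\ref{lem:bip}. So assume that $n\ge3$, and fix a \emph{default} state $d\in E$.

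\subsection{The Construction}

The new actions are called \emph{markers}. Every node receives an \emph{alarm} $\al$ and a \emph{reset} $\rs$. Nodes $1$ and $2$ also receive a \emph{query} $\qu e$ for each $e\in E$. A member $e\in E$ \emph{fits} a view if it agrees with all the unmarked nodes in the view. Node $i$ uses the first of the following rules that applies to its view.
\begin{description}
\item[R1.] If every other node $u$ shows $\rs$ or $d_u$, play $d_i$.
\item[R2.] If the view is $e_{-i}$ for some $e\in E$, play $e_i$.
\item[R3.] If there are at least two markers, play $\al$ if they include a query and no reset. Otherwise play $\rs$.
\item[R4.] If $i=2$, the only marker is $\al$, and some member of $E$ fits, play $\qu e$ for a uniformly random $e$ that fits.
\item[R5.] If the only marker is $\qu e$ at node $2$, and $e$ fits, then node $1$ plays $\qu e$ and a node $i\ge3$ plays $e_i$.
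\item[R6.] If the only marker is $\qu e$ at node $1$, and $e$ fits, then node $2$ plays $e_2$, and a node $i\ge3$ plays $e_i$ or $\al$ with equal probability.
\item[R7.] Otherwise, play $\al$.
\end{description}
Rules R4--R6 carry an alarm to a coin toss like that of Example~\ref{ex:main}. An alarm that spreads sends the system to $d$.

Every member of $E$ is stable. We show that every fair typical trajectory reaches $E$. This gives almost-sure convergence, and also shows that there are no other stable states.

\subsection{Eliminating the Other States}

Suppose that a fair typical trajectory never reaches $E$. Call a state \emph{transient} if this trajectory visits it finitely often. We will show that every state is transient, which is absurd. We use the following consequence of typicality. A class $X$ of states is transient if
\begin{itemize}
\item the trajectory cannot stay in $X$ forever, and
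\item every activation at a state of $X$ that has an outcome outside $X$ also has a transient outcome.
\end{itemize}
Indeed, if $X$ were visited infinitely often, then some activation that can leave $X$ would recur, and so would its transient outcome.

We write, for example, $\langle1{:}\qu e,\,k{:}\al\rangle_e$ for the state that agrees with $e$ except for the listed markers. An \emph{outsider} is an unmarked node. Let $B$ be the set of states in which every node $u$ shows $\rs$ or $d_u$. We treat the classes in the following order.

\begin{enumerate}
\item \emph{The sets $E$ and $B$, and the states with at least three markers.} From $B$, rule R1 leads to $d$ in one round. With three or more markers, every node uses R1 or R3. If an activated node uses R1, then at least two other nodes show $\rs$. So every node sees a reset, every reaction is $\rs$ or the default, and the outcome is in $B$. If R1 is not used, then the markers persist, no query remains after one round, and all nodes show $\rs$ after two. Thus none of these states is visited.

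\item \emph{Exactly two markers, both alarms, neither at node $2$.} The two alarms are kept, and activating an outsider creates a third marker.

\item \emph{The states $\langle1{:}\qu e\rangle_e$ and $\langle1{:}\qu e,\,k{:}\al\rangle_e$ with $k\ge3$.} Activating node $1$ leaves the class. At a state of the first type, an activation that includes node $1$ has $e$ as an outcome. Any other activation can leave the class only by producing three markers. At a state of the second type, activating only $k$ stays in the class. Any other activation has an outcome in which $k$ still shows $\al$, and that outcome is in class 1 or 2.

\item \emph{The states $\langle1{:}\qu e,\,2{:}\qu e\rangle_e$.} Node $1$ keeps its query, node $2$ plays $e_2$, and outsiders play $\al$. Activating node $2$ leaves the class, and all exits lead to class 1 or 3.

\item \emph{The states $\langle2{:}\qu e\rangle_e$.} Node $1$ plays $\qu e$, and every other node $i$ plays $e_i$. Activating node $2$ leaves the class, and all exits lead to class 1, 3 or 4.

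\item \emph{Exactly two markers: an alarm or query at node $2$, and an alarm at node $1$.} Both nodes stay marked, and activating an outsider creates a third marker. The only other exit is for node $1$ to play $\qu e$ by R5. In that case $e$ also fits the view of node $2$, so there is an outcome in which node $2$ still shows $\qu e$. It is in class 4.

\item \emph{Exactly two markers: an alarm or query at node $2$, and an alarm at a node $k\ge3$.} Node $2$ stays marked and activated outsiders become marked, so activating node $1$ leaves the class. If $k$ keeps its alarm, all exits lead to class 1. Otherwise $k$ plays $e_k$ by R5, node $2$ shows $\qu e$, and outsiders play $\al$. If some outsider is activated, the outcomes are in class 1, 6 or 7. If none is, then $\langle2{:}\qu e\rangle_e$ is an outcome.

\item \emph{Exactly one marker, an alarm at a node $u\ne2$.} Node $u$ keeps its alarm unless its view is $e_{-u}$ for some $e\in E$, in which case it plays $e_u$. Outsiders other than node $2$ play $\al$. If node $2$ is not activated, the outcome is in class 1, 2 or 8. If it is activated, it plays an alarm or a query, and the class is left. Outcomes with at least two markers are then in class 1, 6 or 7. If only one marker remains, then $u$ played $e_u$, and $\langle2{:}\qu e\rangle_e$ is an outcome.

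\item \emph{Exactly one marker, an alarm at node $2$.} Outsiders play $\al$, so activating any of them leaves the class. All exits lead to classes 1, 2, 6, 7 and 8.

\item \emph{The states of $A\setminus E$.} Forced nodes play their forced actions, and the others play $\al$. Staying in this class forever would give a forced oscillation. Every exit leads to $E$ or to a state whose markers are all alarms, and these states have already been treated.
\end{enumerate}

All states without queries and resets are now known to be transient. We turn to resets.

\begin{enumerate}\setcounter{enumi}{10}
\item \emph{The states $\langle1{:}\qu d,\,u{:}\rs\rangle_d$.} Node $1$ plays $d_1$, node $u$ follows R6, and outsiders play $\rs$. An activation that includes node $1$ leaves the class and has an outcome in $B$. Other exits lead to class 1 or 3.

\item \emph{The states $\langle2{:}\qu d,\,u{:}\rs\rangle_d$.} Activating node $2$ leaves the class. In every outcome, each node shows its default action, $\rs$ or $\qu d$. All such states outside this class are in classes 1, 3, 4, 5 and 11.

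\item \emph{The states $\langle2{:}\rs,\,v{:}\al\rangle_d$.} Node $v$ plays $d_v$, outsiders play $\rs$, and node $2$ plays a query, possibly $\qu d$. Every activation leaves the class. If $v$ is activated, then in some outcome each node shows its default action, $\rs$ or $\qu d$, and all such states are now transient. Otherwise the outcomes are in class 1, 6 or 7.

\item \emph{The states $\langle u{:}\rs,\,v{:}\al\rangle_d$ with $u\ne2$.} Node $u$ plays $\al$, node $v$ plays $d_v$, and outsiders play $\rs$. The outcome is in class 1 or has only alarms as markers, unless the activated set is $\{u,v,w\}$ for an outsider $w$. That activation gives $\langle w{:}\rs,\,u{:}\al\rangle_d$, which is in class 13 if $w=2$. After one step within the class, node $2$ is an outsider, and it remains one while the trajectory stays in the class. So its next activation leaves the class.

\item \emph{All other states with exactly two markers, one reset and one alarm.} The alarm is kept, and outsiders play $\rs$. The node showing $\rs$ plays an alarm or, if it is node $2$, possibly a query. Activating it leaves the class. All exits lead to classes 1, 2, 6 and 7.

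\item \emph{States outside $B$ with exactly two markers, both resets.} The two marked nodes play $\al$, so activating either of them leaves the class. Every outcome has at least two markers and no query. All such states outside this class have been treated.

\item \emph{States outside $B$ with exactly one marker, a reset.} No node plays a reset or a query, so activating the marked node leaves the class. All other states without queries have been treated.
\end{enumerate}

Thus every state without a query is transient. Rule R4 applies only when the sole marker outside node $2$ is an alarm. Every such state lies in class 6, 7, 8, 13 or 15, and so is transient. Hence node $2$ eventually stops playing queries and, by fairness, stops showing them. Rule R5 then never applies, so node $1$ eventually stops showing queries too. The trajectory is now confined to states without queries, all of which are transient. This contradiction proves Theorem~\ref{thm:sets}. \qed

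\end{document}
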